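# A Complexity Dichotomy for Sum of Linear Ratios Problem with Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shifting method is presented for deciding which families of linear ratios give a tractable sum of linear ratios problem. The coefficients have prescribed signs and arbitrary sizes, and the feasible set is any polytope in a given domain. The *index* ν of a family is the largest number of negative Hessian eigenvalues of one of its weighted sums on that domain. For p ratios, the domain is shown to be covered by at most $(p+1)^\nu$ polytopes, on each of which all ratios become convex once at most 2ν linear forms are fixed. For fixed ν this gives a fully polynomial approximation scheme, with error relative to the range of the objective. The number of ratios, the number of variables, and the ranks of the numerators and denominators may all be unbounded. Conversely, unless FPT = W[1], no recursively enumerable class of families with unbounded index has such a scheme.

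## 1. Introduction

The object of this paper is the sum of linear ratios problem with coefficients,

$$
(\mathrm{SLRC}):\quad \min\ H_\delta(x)=\sum_{j=1}^p\delta_jH_j(x),\quad H_j(x)=\frac{t_j(x)}{s_j(x)},\qquad \text{s.t. } x\in D. \tag{1}
$$

Here $t_j,s_j$ are affine, every $s_j$ is positive on a full-dimensional polytope $X\subset\mathbb R^n$, and $D\subseteq X$ is a nonempty polytope. The data are rational and polytopes are given by inequalities. We take $\delta\ge0$. A negative sign is absorbed into $t_j$, and a coefficient of free sign is modeled by listing both $H_j$ and $-H_j$. We call $F=(X;H_1,\dots,H_p)$ a *family*. An instance consists of $F$, $\delta$ and $D$, and $L$ denotes its bit length.

The problem (SLRC) arises in cluster analysis [1] and bond portfolio optimization [2]. Exact solution is out of reach in general, since minimizing $x_1-1/x_2$ over a polytope is already NP-hard [3]. We therefore put $R_\delta=\max_DH_\delta-\min_DH_\delta$ and, for $0<\varepsilon<1$, call $x\in D$ *ε-optimal* if

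$$
H_\delta(x)\le\min_DH_\delta+\varepsilon R_\delta. \tag{2}
$$

This notion remains meaningful when terms of opposite signs cancel. A fully polynomial time approximation scheme (FPTAS) finds such a point in time polynomial in $L$ and $1/\varepsilon$.

Many global methods are available. Konno et al. [4] treated two ratios by a parametric simplex method, and Shen and Wang [5], Jiao and Chen [6], and Jiao and Shang [7] gave branch and bound algorithms. Freund and Jarre [8] obtained convex subproblems by taking the denominators as parameters. When $p$ is fixed and the ratios are positive, Depetrini and Locatelli [9] gave an approximation scheme for relative error. Mittal and Schulz [10] did so for a class of functions of a fixed number of linear forms. For quadratic objectives a more intrinsic condition is known: Vavasis [11] achieved (2) when the number of negative eigenvalues is fixed, and Del Pia [12] recently treated the mixed integer case in the Turing model. We know of no comparable condition for sums of ratios, and of no characterization of the families that admit an FPTAS.

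Our question comes from a preliminary step in [6]. There each numerator is replaced by $t_j+\sigma_js_j$, with $\sigma_j$ large, so that the ratio can be written as $\exp(\ln(t_j+\sigma_js_j)-\ln s_j)-\sigma_j$. In this expression only the first logarithm obstructs convexity. The shifts $\sigma_j$ thus determine the directions in which one has to branch. How far can a good choice of shifts reduce the number of these directions, and does this account for every tractable family?

Write $\operatorname{ind}$ for the number of negative eigenvalues, and define the *index* of $F$ by

$$
\nu=\nu(F)=\max\{\operatorname{ind}\nabla^2H_\delta(x):x\in X,\ \delta\ge0\}. \tag{3}
$$

We prove the following.

- If the shifts may vary over a polyhedral cover of $X$, the least number of branching directions lies between $\nu$ and $2\nu$ (Theorem 3). The factor 2 is sharp.
- An ε-optimal point can be found in time $(L/\varepsilon)^{O(\nu+1)}$ (Theorem 6).
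- If FPT ≠ W[1], a recursively enumerable class of families has an FPTAS for all $\delta$ and $D$ if and only if its index is bounded (Theorem 8).

The index is at most $p$, at most $n$, and at most the rank of the gradients of the denominators. It can stay bounded while all three grow, even when no single subspace of bounded codimension makes the ratios convex. The form of the last statement is modeled on Grohe's dichotomy for homomorphism problems [13].

Section 2 develops the shifting method, and Section 3 gives the algorithm. Section 4 proves the dichotomy. Examples, extensions and concluding remarks follow in Sections 5, 6 and 7.

## 2. New Shifting Method

A *shift* of $t_j$ is a function $w_j=t_j+\sigma_js_j$ with $\sigma_j\in\mathbb R$, or the function $w_j=s_j$, which we regard as the case $\sigma_j=\infty$. An affine function is *constant along* a linear subspace $E$ if its gradient is orthogonal to $E$.

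Suppose that $w_j$ has a constant value $\omega\ge0$ on a convex subset of $X$. On that subset,

$$
H_j=\frac{\omega}{s_j}-\sigma_j\quad(\sigma_j\in\mathbb R),\qquad H_j=\frac{t_j}{\omega}\quad(\sigma_j=\infty), \tag{4}
$$

so $H_j$ is convex there. We therefore look for nonnegative shifts that are all constant along a large subspace.

Differentiation gives

$$
q_j(x;y):=y^T\nabla^2H_j(x)y=-\frac{2\,\big((\nabla t_j-H_j(x)\nabla s_j)\cdot y\big)\,(\nabla s_j\cdot y)}{s_j(x)^2}. \tag{5}
$$

In particular, $\nu\le\operatorname{rank}\{\nabla s_1,\dots,\nabla s_p\}\le\min\{n,p\}$.

**Lemma 1.** *Let $E$ be a linear subspace of $\mathbb R^n$.*

*(i) If a shift $w_j$ is constant along $E$, then*

$$
q_j(x;y)=\frac{2w_j(x)(\nabla s_j\cdot y)^2}{s_j(x)^3}\qquad(x\in X,\ y\in E). \tag{6}
$$

*(ii) If no shift of $t_j$ is constant along $E$, then for every $x\in X$ the form $q_j(x;\cdot)$ takes a negative value on $E$.*

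*Proof.* (i) For $\sigma_j=\infty$ both sides vanish. Otherwise substitute $\nabla t_j\cdot y=-\sigma_j\nabla s_j\cdot y$ in (5) and use $H_j+\sigma_j=w_j/s_j$.

(ii) The hypothesis says that $\nabla t_j$ and $\nabla s_j$ define independent linear forms on $E$. Hence some $y\in E$ makes both linear factors in (5) equal to 1. □

In case (i), the shift *attached to $E$* is $s_j$ if $s_j$ is constant along $E$, and otherwise the unique finite shift that is constant along $E$. For this shift, $w_j(x)<0$ implies by (6) that $q_j(x;\cdot)$ takes a negative value on $E$.

Put $E[j]=\{y\in E:\nabla t_j\cdot y=\nabla s_j\cdot y=0\}$. The next lemma uses the freedom in the coefficients to combine negative directions of different ratios.

**Lemma 2.** *Let $x\in X$, $E_0=\mathbb R^n$ and $E_i=E_{i-1}[j_i]$ for $i=1,\dots,d$. If $q_{j_i}(x;\cdot)$ takes a negative value on $E_{i-1}$ for every $i$, then $d\le\nu$.*

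*Proof.* Put $A_i=\nabla^2H_{j_i}(x)$ and choose $y_i\in E_{i-1}$ with $y_i^TA_iy_i=-1$. By (5), $A_iy_l=0$ whenever $l>i$. For $\eta>0$, the matrix $A=\sum_i\eta^{2i}A_i$ equals $\nabla^2H_\delta(x)$ for some $\delta\ge0$. Moreover,

$$
(\eta^{-l}y_l)^TA\,(\eta^{-m}y_m)=\sum_{i\ge\max\{l,m\}}\eta^{2i-l-m}\,y_l^TA_iy_m. \tag{7}
$$

Every exponent on the right is positive, except when $i=l=m$. The $d\times d$ matrix with entries (7) therefore tends to minus the identity as $\eta\to0$. So $\operatorname{ind}A\ge d$ for small $\eta$. □

We now build a tree whose nodes are pairs $(Y,E)$, with $\emptyset\ne Y\subseteq X$ and $E$ a subspace. The root is $(X,\mathbb R^n)$. Each node is treated by one of two rules.

*Rule A.* If some $t_j$ has no shift constant along $E$, take the first such $j$ and create the single child $(Y,E[j])$.

*Rule B.* Otherwise let $w_1,\dots,w_p$ be the shifts attached to $E$. Record them together with $E$ and

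$$
P=\{x\in X:w_j(x)\ge0,\ j=1,\dots,p\}. \tag{8}
$$

For every $j$ with $Y\cap\{w_j<0\}\ne\emptyset$, create the child $(Y\cap\{w_j<0\},E[j])$.

The following theorem shows that the index measures, within a factor of two, what shifting can achieve.

**Theorem 3.** *(i) $X$ is the union of at most $(p+1)^\nu$ polytopes $P$ with the following property: there are a subspace $E$ of codimension at most $2\nu$ and shifts $w_1,\dots,w_p$ that are nonnegative on $P$ and constant along $E$. These data can be computed, without knowing $\nu$, in time $(p+1)^\nu L^{O(1)}$.*

*(ii) Conversely, suppose that for each $x\in X$ there are shifts $w_1,\dots,w_p$ that are nonnegative at $x$ and constant along a common subspace of codimension at most $k$. Then $\nu\le k$.*

*Proof.* (i) Let $(Y',E[j])$ be a child of $(Y,E)$. Under either rule, Lemma 1 shows that $q_j(x;\cdot)$ takes a negative value on $E$ for every $x\in Y'$. Given a node of depth $d$, choose a point $x$ in its set. This point lies in the sets of all ancestors, so Lemma 2 gives $d\le\nu$. Thus the tree has at most $1+p+\dots+p^\nu\le(p+1)^\nu$ nodes, and all its subspaces have codimension at most $2\nu$.

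Given $x\in X$, take a deepest node whose set contains $x$. Rule A cannot apply there, and under Rule B no $w_j(x)$ can be negative. Hence $x$ lies in the polytope recorded at that node.

Each $E$ is the kernel of a set of input gradients, so the attached shifts have polynomial bit length. Nonemptiness of the sets $Y$ is tested by linear programming.

(ii) By (6), every $\nabla^2H_\delta(x)$ with $\delta\ge0$ is positive semidefinite on a subspace of codimension at most $k$. □

The depth $d$ of the tree satisfies $d\le\nu\le2d$, so the construction also estimates the index.

## 3. Algorithm and Its Complexity

By (4), all ratios are convex on each slice of $P$ parallel to $E$. We have to select few slices so that one of them contains a nearly optimal point. Termwise estimates do not suffice, because cancellation can make $R_\delta$ exponentially smaller than the ranges of the individual terms. Nor can we afford to subdivide until all denominators are nearly constant, since their rank is unbounded.

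We use instead a one-sided inequality of Markov type, which permits nearby poles of one sign. It rests on the theorem of Duffin and Schaeffer [14]: if a real polynomial $I$ of degree at most $p$ satisfies $|I|\le M$ at the points

$$
\theta_i=h\sin^2\frac{i\pi}{2p},\qquad i=0,\dots,p, \tag{9}
$$

then $|I'|\le2p^2M/h$ on $[0,h]$.

**Lemma 4.** *Let $x,y\in D$, and suppose that for each $j$ either $s_j(y)\le2s_j(x)$ or $H_j(y)\le H_j(x)$. Then, for all $\delta\ge0$ and $\theta\in[0,1]$,*

$$
H_\delta(x+\theta(y-x))\le H_\delta(x)+16p^3\theta R_\delta. \tag{10}
$$

*Proof.* Put $\beta_j=s_j(y)/s_j(x)-1>-1$ and $c_j=\delta_j(1+\beta_j)(H_j(y)-H_j(x))$. Then

$$
f(\theta):=H_\delta(x+\theta(y-x))-H_\delta(x)=\sum_{j=1}^p\frac{c_j\theta}{1+\beta_j\theta}.
$$

We have $|f|\le R_\delta$ on $[0,1]$, and $c_j\le0$ whenever $\beta_j>1$. Let

$$
Q(\theta)=\prod_{j:\ \beta_j\le1}(1+\beta_j\theta),\qquad \Phi=Qf,\qquad h=\frac1{2p}.
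$$

On $[0,h]$ we have $1/2\le Q\le2$. Polynomial division gives

$$
\Phi(\theta)=T(\theta)+\sum_{j:\ \beta_j>1}\frac{\gamma_j}{1+\beta_j\theta},\qquad \gamma_j=-\frac{c_j}{\beta_j}\,Q\Big(-\frac1{\beta_j}\Big), \tag{11}
$$

where $T$ is a polynomial of degree at most $p$. Each factor $1-\beta_i/\beta_j$ of $Q(-1/\beta_j)$ is positive, so $\gamma_j\ge0$. Consequently $(-1)^{p+1}\Phi^{(p+1)}\ge0$ on $[0,h]$.

Let $I$ be the polynomial of degree at most $p$ interpolating $\Phi$ at the points (9). For $\theta\in[0,\theta_1]$ there is $\xi\in[0,h]$ with

$$
\Phi(\theta)-I(\theta)=\frac{\Phi^{(p+1)}(\xi)}{(p+1)!}\prod_{i=0}^p(\theta-\theta_i)\le0,
$$

because the product is zero or has sign $(-1)^p$. Since $|I(\theta_i)|\le2R_\delta$, we have $|I'|\le8p^3R_\delta$ on $[0,h]$. Also $I(0)=0$. Hence $\Phi(\theta)\le8p^3\theta R_\delta$, and (10) follows on $[0,\theta_1]$ from $Q\ge1/2$.

Finally, $\theta_1\ge h/p^2=1/(2p^3)$. For $\theta\ge\theta_1$, (10) therefore follows from $f\le R_\delta$. □

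Set

$$
\theta=\frac{\varepsilon}{64p^3},\qquad \Lambda=\max_j\frac{\max_Ds_j}{\min_Ds_j},\qquad K=\Big\lfloor\log_2\frac{p\Lambda}{\theta}\Big\rfloor+1. \tag{12}
$$

The algorithm is stated next. Step 2 uses a geometric grid, as in [9, 10], and Step 3 uses the barycentric spanners of Awerbuch and Kleinberg [15].

*Step 1.* Compute the cover of Theorem 3. For each $P$ meeting $D$, choose a matrix $W$ with kernel $E$ and at most $2\nu$ rows, and perform Steps 2–4.

*Step 2.* Compute $\mu_j=\max_{D\cap P}w_j$. List the *cells*, that is, the nonempty sets

$$
\{x\in D\cap P:\ 2^{-i_j}\mu_j<w_j(x)\le2^{1-i_j}\mu_j\ \text{ whenever }\mu_j>0\},\qquad i_j\in\{1,\dots,K\}. \tag{13}
$$

*Step 3.* For the closure $C$ of each cell, put $d=\dim W(C)$. Choose vertices $v_0,\dots,v_d$ of $C$ whose images under $W$ are affinely independent, and define $\alpha(x)\in\mathbb R^d$ for $x\in C$ by

$$
Wx=Wv_0+\sum_{i=1}^d\alpha_i(x)\,W(v_i-v_0).
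$$

While some vertex $v$ of $C$ has $|\alpha_i(v)|>2$ for some $i$, replace $v_i$ by $v$ and recompute $\alpha$.

*Step 4.* For each $C$, list the nonempty *slices*

$$
\{x\in C:\alpha(x)=a\},\qquad a\in\tfrac{\theta}{d}\mathbb Z^d\cap[-2,2]^d.
$$

If $d=0$, the only slice is $C$.

*Step 5.* Minimize $H_\delta$ on each slice to within $\varepsilon R_\delta/2$, and return the best point found.

Steps 1–4 do not involve $\delta$, so one list of slices serves all coefficient vectors.

**Theorem 5.** *Steps 1–4 run in time $(L/\varepsilon)^{O(\nu+1)}$ and produce at most*

$$
(p+1)^\nu\,(pK+1)^{2\nu}\Big(\frac{512\,\nu p^3}{\varepsilon}+1\Big)^{2\nu} \tag{14}
$$

*slices. Every $H_j$ is convex on every slice. For each $x\in D$, some slice contains a point $x'$ such that*

$$
H_\delta(x')\le H_\delta(x)+\tfrac{\varepsilon}{2}R_\delta\qquad\text{for all }\delta\ge0. \tag{15}
$$

*Proof.* Each $w_j$ is an affine function of $Wx$. It is therefore a nonnegative constant on a slice, and convexity follows from (4).

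We prove (15) by moving $x$ twice. First we move it into a cell. Choose $P$ containing $x$. Let $z$ be the average of $p$ points of $D\cap P$ maximizing $w_1,\dots,w_p$ respectively, so that $w_j(z)\ge\mu_j/p$. The point $y=x+(z-x)/\Lambda$ lies in $D\cap P$ and satisfies

$$
s_j(y)\le s_j(x)+s_j(z)/\Lambda\le2s_j(x)
$$

for all $j$. Put $x^1=x+\theta(y-x)$. Lemma 4 gives $H_\delta(x^1)\le H_\delta(x)+\varepsilon R_\delta/4$. If $\mu_j>0$, then $w_j(x^1)\ge\theta\mu_j/(p\Lambda)>2^{-K}\mu_j$. Hence $x^1$ lies in a cell, with closure $C$, say.

Next we move it onto a slice. If $d=0$, take $x'=x^1$. Otherwise choose $\lambda_i\in[0,1/d]$ such that $(1-\theta)\alpha_i(x^1)+\theta\lambda_i\in\frac\theta d\mathbb Z$ for all $i$, and put

$$
y'=v_0+\sum_{i=1}^d\lambda_i(v_i-v_0)\in C,\qquad x'=x^1+\theta(y'-x^1).
$$

Since $x'\in C$, all $|\alpha_i(x')|\le2$, so $x'$ lies on a slice. By (13), $w_j(y')\le2w_j(x^1)$ for all $j$, both sides being zero if $\mu_j=0$. Suppose that $s_j(y')>2s_j(x^1)$. Then $\sigma_j$ must be finite, and

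$$
H_j(y')+\sigma_j=\frac{w_j(y')}{s_j(y')}\le\frac{w_j(x^1)}{s_j(x^1)}=H_j(x^1)+\sigma_j.
$$

Thus Lemma 4 applies to $x^1$ and $y'$. It gives $H_\delta(x')\le H_\delta(x^1)+\varepsilon R_\delta/4$, which proves (15).

We now count. Different cells of $P$ satisfy different subsets of the $pK$ inequalities $w_j\le2^{-i}\mu_j$, $1\le i\le K$. These are linear inequalities in the at most $2\nu$ variables $Wx$. By the usual bound for hyperplane arrangements, there are at most $\sum_{i\le2\nu}\binom{pK}{i}\le(pK+1)^{2\nu}$ cells. Each yields at most $(4d/\theta+1)^d$ slices, with $d\le2\nu$. This proves (14).

The cells are listed by fixing $i_1,i_2,\dots$ in turn and discarding empty sets by linear programming. The same count holds at every stage. In Step 3, the initial vertices and each exchange are found by linear programming. An exchange more than doubles the volume of the simplex with vertices $Wv_0,\dots,Wv_d$. Up to a fixed factor, this volume is a nonzero determinant of bit length polynomial in $L$ and $K$. So there are polynomially many exchanges. The time bound follows, since $\nu\le p\le L$ and $K\le L^{O(1)}+\log_2(1/\varepsilon)$. □

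**Theorem 6.** *The algorithm finds an ε-optimal solution of the problem (SLRC) in time $(L/\varepsilon)^{O(\nu+1)}$. In particular, it is an FPTAS on every class of families with bounded index.*

*Proof.* Apply (15) to a global minimizer $x$. It then only remains to implement Step 5.

On a slice, $H_\delta$ is convex, can be evaluated exactly, and has a Lipschitz constant of polynomial bit length. The ellipsoid method [16] therefore finds a point of the slice within $\eta$ of the minimum, in time polynomial in the size of the data and $\log(1/\eta)$. If $R_\delta=0$, any point will do. So it suffices to show that otherwise $R_\delta\ge2^{-L^{O(1)}}$.

Let $u_0,\dots,u_m$ be vertices of $D$ forming an affine basis of its affine hull. The function $(H_\delta-H_\delta(u_0))\prod_js_j$, evaluated at $u_0+\sum_iz_i(u_i-u_0)$, is a nonzero polynomial in $z$ of degree at most $p$. It cannot vanish on the whole grid $\{0,\frac1{pm},\dots,\frac p{pm}\}^m$. Hence $H_\delta$ takes different values at two points of $D$ of polynomial bit length. Their difference is a nonzero rational number of polynomial bit length. □

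## 4. Necessity of Bounded Index

We next show that every family of large index encodes the clique problem, by the choice of $\delta$ and $D$ alone. The polygons used below adapt the construction of Knauer, König and Werner [17] for norm maximization. The additional step is a scaling that places them inside an arbitrary given family.

**Lemma 7.** *There are an absolute constant $c_0$ and a computable function $g$ with the following property. Given a family $F$, an integer $k$ with $2\le k\le\nu(F)/2$, and a graph with $N\ge2$ vertices, one can decide whether the graph has a $k$-clique in time $g(F)N^{c_0}$ plus at most one computation of an ε-optimal solution. That computation is for an instance with family $F$ and $L/\varepsilon\le g(F)N^{c_0}$.*

*Proof.* We first choose local coordinates, independently of the graph. The pairs attaining the maximum in (3) form a relatively open set. Hence there are a rational $\delta\ge0$ and a ball in the interior of $X$ on which $H=H_\delta$ has Hessian of index $\nu$. Since $H$ is not constant on this ball, it contains a rational point $x^0$ with $\nabla H(x^0)\ne0$.

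On the hyperplane orthogonal to $\nabla H(x^0)$, the form $\nabla^2H(x^0)$ has index at least $\nu-1\ge k$. Diagonalizing over the rationals gives mutually conjugate vectors $e_1,\dots,e_k$ in this hyperplane with

$$
c_i:=-\tfrac12e_i^T\nabla^2H(x^0)e_i>0.
$$

Since $n\ge2k$, we can choose rational $f_1,\dots,f_k$ with $\nabla H(x^0)\cdot f_i=c_i$ such that all $2k$ vectors are independent. For $(y,v)\in[0,1]^{2k}$, put

$$
x_\rho(y,v)=x^0+\sum_{i=1}^k(\rho y_ie_i+\rho^2v_if_i),\qquad G(y,v)=\sum_{i=1}^kc_i(v_i-y_i^2).
$$

By Taylor's theorem there are rational $\rho_0,M>0$ such that, for $0<\rho\le\rho_0$, we have $x_\rho(y,v)\in X$ and

$$
|H(x_\rho(y,v))-H(x^0)-\rho^2G(y,v)|\le M\rho^3. \tag{16}
$$

All these data can be computed from $F$ and $k$ by exhaustive search, because the first-order theory of the reals is decidable.

We now encode the graph, with vertex set $\{1,\dots,N\}$. Define the affine functions

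$$
\varphi_a(y_i,v_i)=v_i-\frac{2ay_i}{N}+\frac{a^2}{N^2}=(v_i-y_i^2)+\Big(y_i-\frac aN\Big)^2.
$$

Let $Z$ be the polytope given by $1/N\le y_i\le1$, $0\le v_i\le1$, and

$$
v_i\ge\frac{2a+1}{N}y_i-\frac{a(a+1)}{N^2}\qquad(1\le i\le k,\ 1\le a<N), \tag{17}
$$

$$
\varphi_a(y_i,v_i)+\varphi_b(y_l,v_l)\ge\frac1{N^2}\qquad(i\ne l;\ a,b\text{ equal or nonadjacent}). \tag{18}
$$

If $a_1,\dots,a_k$ form a clique, then $y_i=a_i/N$, $v_i=y_i^2$ defines a point of $Z$ with $G=0$.

Conversely, let $(y,v)\in Z$. Let $a_i$ be an integer nearest to $Ny_i$, and put $d_i=|y_i-a_i/N|\le1/(2N)$. By (17),

$$
v_i-y_i^2\ge d_i(1/N-d_i)\ge d_i^2,
$$

so $\varphi_{a_i}(y_i,v_i)\le2(v_i-y_i^2)$. In particular $0\le G\le c:=\sum_ic_i$ on $Z$. If there is no $k$-clique, then (18) applies to some pair $a_i,a_l$. This gives $G\ge\gamma/2$ on $Z$, where $\gamma=\min_ic_i/N^2$.

If $Z$ is empty, there is no $k$-clique. Otherwise take

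$$
\rho=\min\Big\{\rho_0,\frac{\gamma}{16M}\Big\},\qquad D=x_\rho(Z),\qquad \varepsilon=\frac{\gamma}{16c}.
$$

The map $x_\rho$ is affine and injective, so inequalities for $D$ are obtained by linear algebra. The error in (16) is at most $\rho^2\gamma/16$. Thus $R_\delta\le2c\rho^2$ and $\varepsilon R_\delta\le\rho^2\gamma/8$. An ε-optimal point $x$ therefore satisfies

$$
\begin{aligned}
H(x)-H(x^0)&\le\tfrac3{16}\rho^2\gamma&&\text{if there is a $k$-clique},\\
H(x)-H(x^0)&\ge\tfrac7{16}\rho^2\gamma&&\text{if there is none}.
\end{aligned} \tag{19}
$$

The polytope $Z$ has $O(k^2N^2)$ inequalities, and $1/\rho$ and $1/\varepsilon$ are at most $N^2$ times a number computable from $F$. This gives the stated bounds. □

We use two standard facts [18]. If FPT ≠ W[1], then $k$-cliques cannot be detected in time $f(k)N^{O(1)}$ with $f$ computable. Under the exponential time hypothesis (ETH), there is $\eta>0$ such that 3-colorability of graphs with $m$ vertices cannot be decided in time $O(2^{\eta m})$.

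**Theorem 8.** *(i) Assume FPT ≠ W[1], and let $\mathcal C$ be a recursively enumerable class of families. The problem (SLRC), with $F\in\mathcal C$ and with $\delta\ge0$ and $D\subseteq X$ arbitrary, has an FPTAS if and only if $\sup_{F\in\mathcal C}\nu(F)<\infty$.*

*(ii) Assume ETH. There are absolute constants $\kappa>0$ and $\nu_0$ such that no fixed family of index $\nu\ge\nu_0$ admits an algorithm finding ε-optimal solutions, for all $\delta$ and $D$, in time $O((L/\varepsilon)^{\kappa\nu})$.*

*Proof.* (i) Sufficiency is Theorem 6. Suppose that the index is unbounded and an FPTAS exists. Given $k\ge2$, enumerate $\mathcal C$ until a family with $\nu\ge2k$ appears. This condition is decidable, being a first-order statement about the reals. The family found depends only on $k$. Lemma 7 then detects $k$-cliques in time $f(k)N^{O(1)}$, a contradiction.

(ii) Put $k=\lfloor\nu/2\rfloor$, and divide the vertices of a graph with $m$ vertices into $k$ nearly equal groups. Form a new graph whose vertices are the proper 3-colorings of single groups, joining compatible colorings of different groups. It has $N\le k3^{\lceil m/k\rceil}$ vertices, and it has a $k$-clique exactly when the original graph is 3-colorable. By Lemma 7, the supposed algorithm decides this in time $O(3^{mc_0(1+\kappa\nu)/k}m^{O(1)})$, where we may assume $c_0\ge2$. Since $\nu/k\le3$, this contradicts ETH when $\kappa$ is small and $\nu_0$ is large. □

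## 5. Examples

The following examples show the reach of Theorem 6 and the sharpness of the constructions.

*Example 1 (bounded index with unbounded ranks).* On $X=[0,1]^n$, consider the negative revenues of a market share model with $p$ customer classes,

$$
H_j(x)=-\frac{\sum_{i=1}^nr_iv_{ij}x_i}{v_{0j}+\sum_{i=1}^nv_{ij}x_i},\qquad v_{0j}>0,\ v_{ij}\ge0.
$$

Suppose that $k$ products are discounted, so that $0<r_i\le r$ for $i\le k$ and $r_i=r$ for $i>k$. For generic $v_{ij}$, both the numerator gradients and the denominator gradients have rank $\min\{n,p\}$. However, $\sigma_j=r$ gives

$$
w_j=rv_{0j}+\sum_{i\le k}(r-r_i)v_{ij}x_i\ge0.
$$

Hence $\nu\le k$ by Theorem 3(ii), for all $n$ and $p$. Adding a linear cost does not change the index.

*Example 2 (one choice of shifts is not enough).* Let $\Omega\subset\mathbb R^2$ be a convex polygon with $p$ vertices. Let $\ell_j$ be affine and negative at the $j$th vertex, with the sets $\Omega\cap\{\ell_j<0\}$ pairwise disjoint. Put

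$$
X=\Omega\times[1,2]^p,\qquad H_j(u,z)=\ell_j(u)/z_j.
$$

At any point at most one $\ell_j$ is negative. Taking $\sigma_j=\infty$ for that ratio and $\sigma_i=0$ for the others shows that $\nu\le3$.

On the other hand, shifts that are nonnegative on all of $X$ must have every $\sigma_j\ne0$, and their gradients then have rank $p$. By Lemma 1, any single subspace along which all ratios are convex throughout $X$ has codimension at least $p$. So the cover in Theorem 3 cannot be omitted. This has no counterpart for a quadratic objective, whose Hessian is constant.

*Example 3 (the number 2ν is sharp).* In the plane, take the four ratios

$$
H_j=\frac{\ell'_j-2\ell_j}{1+\ell'_j+2\ell_j},
$$

where $(\ell_j,\ell_j')$ runs through $(x_1,x_2)$, $(x_2,x_1)$, $(x_1+x_2,x_1-x_2)$ and $(x_1-x_2,x_1+x_2)$. By (5), $q_j(0;y)=8\ell_j(y)^2-2\ell'_j(y)^2$, which has positive trace. Every direction $y$ lies within angle $\pi/8$ of one of the lines $\ell_j=0$. Since $\tan(\pi/8)<1/2$, that $j$ has $q_j(0;y)<0$. Also, the gradients at the origin are $(-2,1)$, $(1,-2)$, $(-1,-3)$ and $(-1,3)$, and they positively span the plane.

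By compactness there are a square $X_1$ around the origin and a constant $c>0$ such that:

- all four Hessians have positive trace on $X_1$;
- for every unit vector $y$, some $j$ has $q_j(\cdot\,;y)<0$ throughout $X_1$;
- for every unit vector $y$, some $j$ has $\nabla H_j\cdot y\ge c$ throughout $X_1$.

By the first two properties this family has index 1. Take $\nu$ copies in disjoint variables, with $D=X=X_1^\nu$. The index is then $\nu$, but there is no segment on which all ratios are convex. Hence codimension $2\nu$ is needed in Theorem 3.

Moreover, any convex set on which all ratios are convex is a single point. Applying (15) to each ratio separately, the third property forces $\|x'-x\|=O(\varepsilon)$. Any list of slices with the properties in Theorem 5 therefore has at least a constant times $\varepsilon^{-2\nu}$ members. For this family, (14) has the optimal dependence on $\varepsilon$ up to logarithms.

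## 6. Some Extensions

We first consider coefficients of free sign. Here shifting gains at most a factor of two over fixing the denominators.

**Corollary 9.** *Suppose that $F$ contains $-H_j$ together with each $H_j$. Let $r$ be the rank of the gradients $\nabla s_j$ of the nonconstant ratios. Then $r/2\le\nu\le r$. Hence, if FPT ≠ W[1], a recursively enumerable class of such families has an FPTAS if and only if $r$ is bounded.*

*Proof.* The bound $\nu\le r$ follows from (5). For the other bound, choose a full-dimensional $P$ in Theorem 3, with its subspace $E$. If $s_j$ is not constant along $E$, the shifts of $t_j$ and $-t_j$ that are constant along $E$ are finite and unique. They are thus $w$ and $-w$ for some $w$. Both are nonnegative on $P$, so $w\equiv0$ and $H_j$ is constant. Hence $r\le\operatorname{codim}E\le2\nu$. □

When the ratios are nonnegative, the same results hold for the relative error used in [9, 10].

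**Corollary 10.** *If all $t_j\ge0$ on $X$, a point $x\in D$ with $H_\delta(x)\le(1+\varepsilon)\min_DH_\delta$ can be found in time $(L/\varepsilon)^{O(\nu+1)}$. For such families, Theorem 8 also holds with this notion of error.*

*Proof.* Let $v^*=\min_DH_\delta$ and $m=\min_D\sum_j\delta_jt_j$. If $m=0$, a solution of this linear program is optimal. Otherwise $m/s^u\le v^*\le m/s^l$, where $s^l$ and $s^u$ are the least and greatest values of the denominators on $D$. So one of polynomially many numbers $U=2^im/s^u$ satisfies $v^*\le U\le2v^*$.

For this $U$, the polytope $\{x\in D:\delta_jt_j(x)\le Us_j(x)\text{ for all }j\}$ contains every minimizer, and $H_\delta$ has range at most $2pv^*$ on it. Run the algorithm with tolerance $\varepsilon/(2p)$ on this polytope for every candidate $U$ that makes it nonempty, and keep the best point.

For the lower bounds, use the relative tolerance $\rho^2\gamma/(8H(x^0)+8\rho^2\gamma)$ in Lemma 7. Its reciprocal is at most $N^6$ times a number computable from $F$, and (19) still holds. □

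Finally, consider constraints that are themselves weighted sums of ratios, as in [6, Section 5]. Let $F$ contain all ratios that occur.

**Corollary 11.** *Let rational vectors $\delta^i\ge0$, bounds $B_i$ and positive numbers $U_i\ge R_{\delta^i}$ be part of the input, for $i=1,\dots,m$. In time $(L/\varepsilon)^{O(\nu+1)}$ one can either find $x\in D$ with $H_{\delta^i}(x)\le B_i+\varepsilon U_i$ for all $i$, or correctly conclude that no $x\in D$ satisfies $H_{\delta^i}(x)\le B_i$ for all $i$.*

*Proof.* The function $\max_i(H_{\delta^i}-B_i)/U_i$ is convex on each slice. If the exact system has a solution, then by (15) this function is at most $\varepsilon/2$ at some point of some slice. Minimize it on every slice to within $\varepsilon/2$. □

## 7. Concluding Remarks

The shift of the numerators, used in [6] to make logarithms available, accounts for all tractable classes of the problem (SLRC) in the sense of Theorem 8. The number of branching directions that remains after local shifting is the index, up to a sharp factor of two. Under ETH, the index also determines the exponent of the running time up to a constant factor, for each family of large index.

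The algorithm is intended as a complexity bound, and we make no claim about its practical speed. Example 3 shows that the exponent $2\nu$ is optimal for slices satisfying (15) for all coefficients at once. The best exponent of $1/\varepsilon$ for a single given coefficient vector remains open.
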